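\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{FISTA Iterates Converge Linearly for Nonlinear, Nonsymmetric Denoisers: Sharp Thresholds and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

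\begin{abstract}
The algorithms \texttt{PnP-FISTA} and \texttt{RED-APG} combine Nesterov's momentum with an image denoiser. Sinha and Chaudhury proved that their iterates converge linearly on linear inverse problems when the denoiser is linear and symmetric. We extend this theorem to nonlinear denoisers with nonsymmetric Jacobians, which need not come from any regularizer. If the symmetric part of the Jacobian of the update map has spectral gap $\delta$, then a skew part of size $(1-o(1))\delta^{3/2}$ is tolerated as $\delta\to0$. Both the exponent and the constant are optimal. When the asymmetry is measured on the inverse Jacobian, we determine the worst-case rate exactly. We also show that the unscaled algorithms, including \texttt{PnP-ISTA}, can diverge with nonlocal means for deblurring and superresolution. This answers a question of Athalye, Chaudhury and Kumar.
\end{abstract}

\section{Introduction}

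A denoiser can take the place of a regularizer in iterative image reconstruction. This is the principle behind Plug-and-Play (\texttt{PnP}) \cite{Sree} and Regularization-by-Denoising (\texttt{RED}) \cite{REM}. Both are often run with momentum, and the usual convergence proofs then require the denoiser to be a proximal map or a gradient step. Such a denoiser has a symmetric Jacobian, whereas many practical denoisers do not \cite{RS}. Even a network trained to be firmly nonexpansive \cite{PRTW} is in general the resolvent of a monotone operator and not a proximal map. In this paper we determine how much asymmetry the accelerated algorithms can tolerate.

\subsection{PnP and RED}
Let $f$ be a loss function, $W:\R^n\to\R^n$ a denoiser, and $\{\alpha_k\}_{k\ge1}$ a sequence of momentum parameters. Given $\gamma>0$ and $y_1=x_0$, \texttt{PnP-FISTA} computes
\begin{equation}\label{pnp}
x_k=W\big(y_k-\gamma\nabla f(y_k)\big),\qquad y_{k+1}=x_k+\alpha_k(x_k-x_{k-1}).
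\end{equation}
Given $\lambda,L>0$ and $v_0$, \texttt{RED-APG} \cite{RS} computes
\begin{equation}\label{red}
x_k=\prox_{\mu f}(v_{k-1}),\quad y_k=x_k+\alpha_{k-1}(x_k-x_{k-1}),\quad v_k=\theta W(y_k)+(1-\theta)y_k,
\end{equation}
where $\theta=1/L$, $\mu=1/(\lambda L)$ and $y_1=x_1$. The \texttt{FISTA} parameters \cite{BT} satisfy $0\le\alpha_k<1$ and $\alpha_k\to1$. Taking $\alpha_k\equiv0$ in \eqref{pnp} gives \texttt{PnP-ISTA}.

\subsection{Relation to prior work}
Our starting point is the main theorem of Sinha and Chaudhury \cite{SC}. Let $f(x)=\frac12\|Ax-b\|^2$, let $\alpha_k\to1$, and let $W$ be a symmetric matrix with
\begin{equation}\label{rnp}
\sigma(W)\subset[0,1],\qquad \ker(A)\cap\fix(W)=\{0\}.
\end{equation}
Then \eqref{pnp} converges globally and linearly for $0<\gamma<1/\|A\|^2$, and so does \eqref{red} for $L\ge1$. Nonsymmetric kernel denoisers are handled there by rescaling the algorithm so that they become self-adjoint. The paper closes by asking what the analysis can say about trained nonlinear denoisers.

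Much is known when an objective function is available. The iterates of \texttt{FISTA} converge on convex problems that have a minimizer \cite{BFN,JR}. Under strong convexity they converge linearly, both with the classical parameters \cite{LSY,BCL} and with any constant momentum in $[0,1)$ \cite{LW}; see \cite{PS} for an exact asymptotic rate in the smooth case. The problem associated with a kernel denoiser is strongly convex \cite{SC2}, and accelerated \texttt{PnP} with gradient-step denoisers is analyzed in \cite{RG}.

Without an objective, momentum bounded away from $1/3$ from below is the classical safe range \cite{AA}, and rotational fields can destabilize Nesterov's dynamics \cite{AP,OAP}. For linear maps, stability can be read off the complex spectrum \cite{ZPY}, but for nonlinear maps this gives only local information. The method of \cite{LRY} is a different algorithm, which uses a given splitting of the operator into a gradient and a monotone remainder.

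Our contributions concern the unmodified algorithms \eqref{pnp} and \eqref{red}.
\begin{enumerate}
\item Theorem~\ref{thm1} gives global linear convergence for nonlinear, nonsymmetric denoisers whenever $\limsup|\alpha_k|\le1$. It contains the theorem of \cite{SC}, and its bound on the asymmetry is asymptotically sharp (Proposition~\ref{sharp}).
\item Theorem~\ref{thm2} treats a second class of nonlinear denoisers, which also contains that of \cite{SC}. It gives a dimension-free bound at every iteration, the exact worst-case rate when $\alpha_k\to1$, and the exact threshold for linear convergence when $\alpha_k\to\alpha\in[1/3,1]$.
\item Theorem~\ref{thm3} shows that \eqref{rnp} does not suffice without symmetry, even for nonlocal means. Whether \texttt{PnP-ISTA} converges with such denoisers for deblurring and superresolution was posed as an open problem in \cite{ACK}. In \cite{SKAC} it is reported that neither a proof nor a counterexample had been found.
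\end{enumerate}

We borrow several tools. The potential in Lemma~\ref{pot} is the one in Poincar\'e's lemma. For symmetric Jacobians, the proof of Theorem~\ref{thm1} reduces to the usual energy argument with the cocoercivity inequality. The combination of inequalities in the proof of Theorem~\ref{thm2} is the weighted off-by-one (Zames--Falb) multiplier of \cite{LRP}. What we add is to bound the failure of these inequalities by the area of a triangle, and to absorb this area without loss (Lemma~\ref{alg}).

\subsection{Notations}
Norms are Euclidean or spectral, and $\|x\|_G^2=\ip{Gx}{x}$. The spectrum, spectral radius, fixed space and adjugate of a matrix $M$ are $\sigma(M)$, $\rho(M)$, $\fix(M)$ and $\adj(M)$. We put $\sym M=(M+M^\top)/2$ and $\skw M=(M-M^\top)/2$. The area of the parallelogram spanned by $x$ and $d$ is
\[
|x\wedge d|=\big(\|x\|^2\|d\|^2-\ip xd^2\big)^{1/2}=\|x\|\min_{t\in\R}\|d-tx\|.
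\]
If $N$ is skew-symmetric, then $|\ip{Nx}d|\le\|N\|\,|x\wedge d|$. A Lipschitz map is differentiable almost everywhere, and conditions on its Jacobians are required only almost everywhere.

\subsection{Organization}
Section~\ref{sec2} introduces the assumptions, and Section~\ref{sec3} contains the theorems and their proofs. Section~\ref{sec4} tabulates the thresholds.

\section{Background}\label{sec2}

Throughout, $f(x)=\frac12\|Ax-b\|^2$ with $A\ne0$, and $W$ is Lipschitz. Define
\[
\begin{array}{llll}
V=W, & G=I-\gamma A^\top A, & a=\gamma A^\top b &\text{for \eqref{pnp}},\\[2pt]
V=\theta W+(1-\theta)I, & G=(I+\mu A^\top A)^{-1}, & a=\mu GA^\top b &\text{for \eqref{red}}.
\end{array}
\]
Let $z_k=x_k$ for \eqref{pnp} and $z_k=v_k$ for \eqref{red}. In the second case $x_k=Gz_{k-1}+a$, so it suffices to study $z_k$. Both algorithms take the form
\begin{equation}\label{common}
z_1=V(Gz_0+a),\qquad z_{k+1}=V\big(G(z_k+\alpha_k(z_k-z_{k-1}))+a\big).
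\end{equation}

Except in Theorem~\ref{thm3}, we assume $\gamma\le1/\|A\|^2$. Then $S=G^{1/2}$ satisfies $0\preceq S\preceq I$ and $\fix(S)=\ker(A)$. With $T(w)=SV(Sw+a)$ and $u_k=Sz_k$, we obtain
\begin{equation}\label{reduced}
w_1=u_0,\qquad u_k=T(w_k),\qquad w_{k+1}=u_k+\alpha_k(u_k-u_{k-1}),
\end{equation}
and $z_k=V(Sw_k+a)$. The fixed points $u^*$ of $T$ correspond one-to-one to the solutions of $z^*=V(Gz^*+a)$, through $u^*=Sz^*$ and $z^*=V(Su^*+a)$.

We use two alternative assumptions. In both, $M$ ranges over the matrices $SJS$, where $J$ is a Jacobian of $V$.

\begin{assumption}\label{A1}
There are $0<\delta\le1\le\ell$ and $\varepsilon\ge0$ such that
\[
(1-\ell)I\preceq\sym M\preceq(1-\delta)I,\qquad\|\skw M\|\le\varepsilon.
\]
\end{assumption}

\begin{assumption}\label{A2}
$G$ is nonsingular, and there are $\nu>0$ and $\eta\in[0,\infty]$ such that, for all $x,y$,
\[
\ip{Mx}x\ge(1+\nu)\|Mx\|^2,\qquad|\ip{Mx}y-\ip x{My}|\le2\eta\|Mx\|\|My\|.
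\]
The second condition is void if $\eta=\infty$.
\end{assumption}

For invertible $M$, Assumption~\ref{A2} says that $\sym(M^{-1})\succeq(1+\nu)I$ and $\|\skw(M^{-1})\|\le\eta$. This is natural for resolvents. If $W=(I+B)^{-1}$ in \eqref{pnp}, with $B$ monotone and Lipschitz, and if $\gamma<1/\|A\|^2$, then
\[
M^{-1}-I=S^{-1}(B'+\gamma A^\top A)S^{-1}.
\]
The assumption then holds whenever $B+\gamma\nabla f$ is $\nu$-strongly monotone and $\|\skw B'\|\le(1-\gamma\|A\|^2)\eta$.

The next result relates both assumptions to \eqref{rnp}.

\begin{proposition}\label{verify}
Suppose the Jacobians of $W$ lie in a compact set $\mathcal J$, and that $\sym J$ satisfies \eqref{rnp} for every $J\in\mathcal J$. Put $\varepsilon_W=\max_{\mathcal J}\|\skw J\|$. Then Assumption~\ref{A1} holds for some $\delta>0$, with
\[
(\ell,\varepsilon)=(1,\varepsilon_W)\ \text{ for \eqref{pnp}},\qquad(\ell,\varepsilon)=(\max\{1,1/L\},\varepsilon_W/L)\ \text{ for \eqref{red}}.
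\]
If also $\varepsilon_W=0$, $\ell=1$ and $G$ is nonsingular, then Assumption~\ref{A2} holds with $\eta=0$ and any $\nu>0$ such that $(1+\nu)(1-\delta)\le1$.
\end{proposition}

\begin{proof}
For $J\in\mathcal J$, let $H=\sym J$ for \eqref{pnp} and $H=\theta\sym J+(1-\theta)I$ for \eqref{red}. Then $\sigma(H)\subset[1-\ell,1]$ and $\fix(H)=\fix(\sym J)$. For a unit vector $x$,
\[
1-\ell\le\ip{HSx}{Sx}\le\|Sx\|^2\le1.
\]
If $\ip{HSx}{Sx}=1$, then $Sx=x$ and $Hx=x$, contradicting \eqref{rnp}. Compactness gives $\delta>0$. The bound on the skew part follows from $\|S\|\le1$. Finally, a symmetric $M$ with spectrum in $[0,1-\delta]$ satisfies $M^2\preceq(1-\delta)M$.
\end{proof}

For example, let $W_0$ be a symmetric matrix satisfying \eqref{rnp}, and let $\mathcal N$ be any firmly nonexpansive map, such as a network from \cite{PRTW}. For $0\le\tau<1$, the proposition applies to $W=(1-\tau)W_0+\tau\mathcal N$, with $\varepsilon_W\le\tau/2$. The gap $\delta$ is at least $1-\tau$ times that of $W_0$.

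\section{Convergence Analysis}\label{sec3}

\subsection{Preliminaries}
We say that $z_k$ converges linearly to $z^*$, with rate $\beta<1$, if $\|z_k-z^*\|=O(\beta^k)$. Convergence is global if this holds for every initialization.

For $\delta\ge0$, we say that $Q:\R^n\to\R^n$ has \emph{type} $(\delta,\ell,\varepsilon)$ if it is a uniform limit of $C^1$ maps whose Jacobians $J$ satisfy $\delta I\preceq\sym J\preceq\ell I$ and $\|\skw J\|\le\varepsilon$. These conditions are convex in $J$. By mollification, a Lipschitz map that satisfies them almost everywhere has this type. Mollifying $V$ shows likewise that $I-T$ has type $(\delta,\ell,\varepsilon)$ under Assumption~\ref{A1}, even when $S$ is singular.

Such a map obeys the gradient inequalities of a convex function, up to an area term.

\begin{lemma}\label{pot}
Let $Q$ have type $(\delta,\ell,\varepsilon)$ with $Q(0)=0$, and let $\phi(x)=\int_0^1\ip{Q(tx)}x\,dt$. For all $x$ and $d$,
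\begin{equation}\label{potineq}
\frac\delta2\|d\|^2-\varepsilon|x\wedge d|\le\phi(x+d)-\phi(x)-\ip{Q(x)}d\le\frac\ell2\|d\|^2+\varepsilon|x\wedge d|.
\end{equation}
In particular, $0\le\phi(x)\le\ip{Q(x)}x$.
\end{lemma}

\begin{proof}
The proof of \eqref{potineq} will not use $Q(0)=0$, and \eqref{potineq} passes to uniform limits. We may therefore take $Q$ to be $C^1$, with Jacobian $J$. We have
\[
\nabla\phi(x)=\int_0^1\big(Q(tx)+tJ(tx)^\top x\big)dt,\qquad Q(x)=\int_0^1\big(Q(tx)+tJ(tx)x\big)dt.
\]
Hence $\nabla\phi(x)=Q(x)-N(x)x$, where $N(x)=\int_0^12t\skw J(tx)\,dt$ is skew-symmetric with norm at most $\varepsilon$. With $x_t=x+td$, the middle expression in \eqref{potineq} equals
\[
\int_0^1\ip{Q(x_t)-Q(x)}d\,dt-\int_0^1\ip{N(x_t)x_t}d\,dt.
\]
The first integrand lies between $\delta t\|d\|^2$ and $\ell t\|d\|^2$. The second has absolute value at most $\varepsilon|x_t\wedge d|=\varepsilon|x\wedge d|$. This proves \eqref{potineq}. The cases $x=0$ and $d=-x$ give the last claim.
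\end{proof}

Under Assumption~\ref{A2} we need a potential for the inverse of $T$, which may be multivalued.

\begin{lemma}\label{invpot}
Let Assumption~\ref{A2} hold and $T(0)=0$. There is a function $\Phi:\R^n\to[0,\infty)$ such that, with $u=T(w)$, $u'=T(w')$ and $g=w-(1+\nu)u$,
\begin{equation}\label{invineq}
\ip gu\ge\Phi(w),\qquad\ip g{u-u'}\ge\Phi(w)-\Phi(w')-\eta|u\wedge u'|.
\end{equation}
The second inequality is asserted only for $\eta<\infty$.
\end{lemma}

\begin{proof}
Put $\varrho=1/(1+\nu)$. Since $S$ is invertible, the matrices $M$ are the Jacobians of $T$. The first condition in Assumption~\ref{A2} is equivalent to $\|M-\frac\varrho2I\|\le\frac\varrho2$. Thus $\|u-\frac\varrho2w\|\le\frac\varrho2\|w\|$, that is, $\ip gu\ge0$. If $\eta=\infty$, take $\Phi=0$.

Let $\eta<\infty$ and $h>0$. The map $T_h=T+hI$ is Lipschitz and strongly monotone. It is therefore a bi-Lipschitz bijection, and preserves null sets. Its Jacobians $M_h=M+hI$ satisfy
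\[
\Big\|M_h-\frac{\varrho+h}2I\Big\|\le\frac{\varrho+h}2,\qquad\skw M_h=\skw M,\qquad\|M_hx\|\ge\|Mx\|.
\]
It follows that $\sym(M_h^{-1})\succeq(\varrho+h)^{-1}I$ and $\|\skw(M_h^{-1})\|\le\eta$. Hence $Q_h=T_h^{-1}-(\varrho+h)^{-1}I$ has type $(0,1/h,\eta)$, and $Q_h(0)=0$.

Let $\phi_h$ be its potential. With $x=T_h(w)$ and $x'=T_h(w')$, Lemma~\ref{pot} gives
\[
0\le\phi_h(x)\le\ip{Q_h(x)}x,\qquad\phi_h(x)\le\phi_h(x')+\ip{Q_h(x)}{x-x'}+\eta|x\wedge x'|.
\]
As $h\to0$, we have $x\to u$, $x'\to u'$ and $Q_h(x)\to g$. So $\Phi(w)=\limsup_{h\to0}\phi_h(T_h(w))$ is finite, nonnegative, and satisfies \eqref{invineq}.
\end{proof}

The next inequality will absorb the area term in \eqref{invineq}.

\begin{lemma}\label{alg}
Let $0\le p\le\frac12$ and $q\ge0$. Put $m=q^2-p^2$, $\omega=p^2+q^2$ and $s=1-2p+\omega$. For all vectors $x,d,g$,
\begin{align*}
\omega\|x-d\|^2+\|d+mx+g\|^2\ge{}&s\big(\omega\|x\|^2+\|d\|^2\big)+2\ip g{\omega x+(1-2p)d}\\
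&+4(1-2p)pq\,|x\wedge d|.
\end{align*}
\end{lemma}

\begin{proof}
The left side minus the first two terms on the right equals
\[
2p(1-2p)\big(q^2\|x\|^2+\|d-px\|^2\big)+\|g+2p(d-px)\|^2.
\]
Indeed, in both expressions the coefficients of $\|g\|^2$, $\ip gd$, $\ip gx$, $\|d\|^2$, $\ip xd$ and $\|x\|^2$ are
\[
1,\quad4p,\quad-4p^2,\quad2p,\quad-4p^2,\quad2p\omega-4p^2q^2.
\]
Now use $q^2\|x\|^2+\|d-px\|^2\ge2q\|x\|\|d-px\|\ge2q|x\wedge d|$.
\end{proof}

Our lower bounds come from one family of linear examples. Suppose $\dim\ker(A)\ge2$, and identify a plane $\Pi\subset\ker(A)$ isometrically with $\C$. Let $V_\zeta$ act as multiplication by $\zeta\in\C$ on $\Pi$, and as zero on $\Pi^\perp$. Choose $W$ so that $V=V_\zeta$. Since $S=I$ on $\Pi$ and $a\perp\Pi$, we have $T=M=V_\zeta$. For $\alpha\in(0,1]$, put
\begin{equation}\label{tc}
t=\frac{2\alpha}{1+\alpha},\qquad c=\frac{(1+\alpha)^2}{4\alpha},\qquad\text{so that}\quad2ct=1+\alpha,\quad ct^2=\alpha.
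\end{equation}

\begin{lemma}\label{lin}
Let $\alpha_k\ge0$ and $\alpha_k\to\alpha\in(0,1]$. Let $\zeta\notin[0,\infty)$, and write $1/\zeta=c(1+(q+ip)^2)$ with $p\ge0$ and $q\in\R$. If $V=V_\zeta$ and $0\ne z_0\in\Pi$, then
\[
\lim_{k\to\infty}\|z_k\|^{1/k}=\frac t{\sqrt{(1-p)^2+q^2}}.
\]
\end{lemma}

\begin{proof}
In $\C$ we have $z_1=\zeta z_0$ and $z_{k+1}=\zeta((1+\alpha_k)z_k-\alpha_kz_{k-1})$. By \eqref{tc}, the limiting characteristic equation is $1/\zeta=c(1-(1-t/X)^2)$. Its roots are $X=t/(1-p+iq)$ and $X=t/(1+p-iq)$. We must show that $z_k$ follows the root of larger modulus.

Choose $\xi$ with $\xi^2=\zeta$ and $\im\xi>0$. The ratios $\chi_k=z_k/(\xi z_{k-1})$ satisfy
\[
\chi_1=\xi,\qquad\chi_{k+1}=(1+\alpha_k)\xi-\alpha_k/\chi_k.
\]
By induction they are well defined and $\im\chi_k\ge\im\xi$. The two numbers $\chi=X/\xi$ have product $\alpha$ and solve $\chi+\alpha/\chi=(1+\alpha)\xi$, so $(1-\alpha/|\chi|^2)\im\chi>0$. Thus their moduli differ, and only the larger one lies in the upper half-plane.

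Poincar\'e's theorem \cite[Ch.~8]{El} concerns linear recurrences with convergent coefficients whose limiting roots have distinct moduli. It states that, for any solution that is not eventually zero, the ratio of consecutive terms tends to one of the roots. Since $\im\chi_k\ge\im\xi$, it is the larger root here.
\end{proof}

\subsection{Linear convergence}

\begin{theorem}\label{thm1}
Let Assumption~\ref{A1} hold with
\begin{equation}\label{cond}
\frac{\varepsilon^2}{\delta^3}+\frac{4\varepsilon}\delta<\frac4\ell-3,
\end{equation}
and let $\limsup_k|\alpha_k|\le1$. Then $z=V(Gz+a)$ has a unique solution $z^*$, and the iterates $z_k$ of \texttt{PnP-FISTA} and \texttt{RED-APG} converge to it globally and linearly. The rate can be chosen to depend only on $\delta,\ell,\varepsilon$.
\end{theorem}

\begin{proof}
The map $Q=I-T$ is Lipschitz and $\delta$-strongly monotone, so it has a unique zero. Translate \eqref{reduced} so that this zero is the origin, and let $\phi$ be the potential of $Q$. Put $\kappa=\varepsilon/\delta$, $\tau=1-1/\ell$, and
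\[
g_k=Q(w_k)=w_k-u_k,\qquad d_k=u_k-u_{k-1},\qquad F_k=2\phi(w_k)-\|g_k\|^2/\ell.
\]
Strong monotonicity gives $\delta\|w_k\|\le\|g_k\|$. Hence $\varepsilon|w_k\wedge d|\le\kappa\|g_k\|\|d\|$ for every $d$. We also have
\begin{equation}\label{Fb}
-2\kappa\|g_k\|^2\le F_k\le(2/\delta)\|g_k\|^2.
\end{equation}
The upper bound follows from $\phi(w_k)\le\ip{g_k}{w_k}$. The lower bound follows from $\phi(w_k-g_k/\ell)\ge0$ and the right inequality in \eqref{potineq} at $x=w_k$.

Fix $k\ge1$, and put $\Delta=g_{k+1}-g_k$ and $e=d_{k+1}+\tau\Delta$. Since $w_{k+1}-w_k=d_{k+1}+\Delta$, we have
\[
w_{k+1}-e=w_k+\Delta/\ell.
\]
We bound $\phi$ at this point from below by \eqref{potineq} at $x=w_{k+1}$, and from above by \eqref{potineq} at $x=w_k$. Since $2\ip{g_k}\Delta+\|\Delta\|^2=\|g_{k+1}\|^2-\|g_k\|^2$ and $\ell\ge1$, the result is
\begin{equation}\label{step}
F_{k+1}\le F_k+2\ip{g_{k+1}}e-\delta\|e\|^2+2\kappa\|g_{k+1}\|\|e\|+2\kappa\|g_k\|\|\Delta\|.
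\end{equation}
The momentum step reads $d_{k+1}+g_{k+1}=\alpha_kd_k$. This and Young's inequality give
\begin{align*}
2\ip{g_{k+1}}{d_{k+1}}&=\alpha_k^2\|d_k\|^2-\|d_{k+1}\|^2-\|g_{k+1}\|^2,\\
2\ip{g_{k+1}}\Delta&\le3\|g_{k+1}\|^2+\|g_k\|^2,\\
2\|g_k\|\|\Delta\|&\le\|g_{k+1}\|^2+3\|g_k\|^2.
\end{align*}
Define $H_k=F_k+\|d_k\|^2+(\tau+3\kappa)\|g_k\|^2$. By \eqref{Fb}, $H_k\ge\|d_k\|^2$. Substituting in \eqref{step}, we get
\begin{align*}
H_{k+1}\le{}&H_k+(\alpha_k^2-1)\|d_k\|^2\\
&-\Big[(1-4\tau-4\kappa)\|g_{k+1}\|^2-2\kappa\|g_{k+1}\|\|e\|+\delta\|e\|^2\Big].
\end{align*}
Condition \eqref{cond} is precisely $\kappa^2<\delta(1-4\tau-4\kappa)$. So the bracket is at least $2c_1(\|g_{k+1}\|^2+\|e\|^2)$ for some $c_1>0$. The energy $E_k=H_k+c_1\|g_k\|^2$ then satisfies
\[
E_{k+1}\le\max\{1,\alpha_k^2\}E_k-c_1\big(\|g_{k+1}\|^2+\|g_k\|^2+\|e\|^2\big).
\]
By \eqref{Fb} and $d_{k+1}=e-\tau\Delta$, we also have $E_{k+1}\le c_2(\|g_{k+1}\|^2+\|g_k\|^2+\|e\|^2)$. Both $c_1$ and $c_2$ depend only on $\delta,\ell,\varepsilon$. Therefore
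\[
(1+c_1/c_2)E_{k+1}\le\max\{1,\alpha_k^2\}E_k,
\]
and $E_k\to0$ linearly. Since $E_k\ge c_1\delta^2\|w_k\|^2$, the sequence $w_k$ converges linearly. So does $z_k$, which is a Lipschitz function of $w_k$.
\end{proof}

For $\ell=1$, condition \eqref{cond} becomes
\begin{equation}\label{cond1}
\varepsilon<\delta^{3/2}\big(\sqrt{1+4\delta}-2\sqrt\delta\big).
\end{equation}
For $\varepsilon=0$, it becomes $\ell<4/3$, the familiar stability limit of Nesterov's method on quadratics. Together with Proposition~\ref{verify}, this gives the following.

\begin{corollary}
Let $W$ satisfy the hypotheses of Proposition~\ref{verify} with $\varepsilon_W=0$, and let $\limsup|\alpha_k|\le1$. Then \texttt{PnP-FISTA} converges globally and linearly for $0<\gamma\le1/\|A\|^2$, and so does \texttt{RED-APG} for $L>3/4$.
\end{corollary}

The theorem of \cite{SC} is contained in the case where $\mathcal J$ is a single matrix. We next show that neither threshold can be improved.

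\begin{proposition}\label{sharp}
Let $\dim\ker(A)\ge2$, $\alpha_k\ge0$ and $\alpha_k\to1$. In each of the following cases, some linear denoiser satisfies Assumption~\ref{A1} and produces unbounded iterates:
\begin{enumerate}
\item[(a)] $\ell=1$ and $\varepsilon=C\delta^{3/2}$, where $C>1$ is fixed and $\delta$ is small enough;
\item[(b)] $\ell>4/3$, $\varepsilon=0$, and $\delta\in(0,1]$ is arbitrary.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lin} with $t=c=1$. For (a), take $\zeta=1-\delta-iC\delta^{3/2}$. Then $(q+ip)^2=\delta+iC\delta^{3/2}+O(\delta^2)$, so $q^2=\delta+o(\delta)$ and $2p=C\delta+o(\delta)$. Hence
\[
(1-p)^2+q^2=1-(C-1)\delta+o(\delta)<1.
\]
For (b), take $\zeta=1-\ell$. Then $q=0$ and $p=\sqrt{\ell/(\ell-1)}\in(1,2)$.
\end{proof}

\subsection{Exact rate}
Under Assumption~\ref{A2}, the upper and lower bounds meet. Let $\alpha\in[1/3,1]$, and let $t,c$ be as in \eqref{tc}. Since $c\le4/3$, the number $m=(1+\nu)/c-1$ exceeds $-1/4$. Define
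\begin{equation}\label{rate}
\begin{gathered}
p=\min\Big\{\tfrac12,\ \im\sqrt{m+i\eta/c}\Big\},\qquad q=\sqrt{m+p^2},\qquad s=(1-p)^2+q^2,\\
r=r(\alpha,\nu,\eta)=t/\sqrt s,\qquad\vartheta=t(1-2p)/s.
\end{gathered}
\end{equation}
The complex square root is taken in the closed first quadrant, and $p=\frac12$ if $\eta=\infty$. Since $p\sqrt{m+p^2}$ increases with $p$,
\begin{equation}\label{pq}
2cpq\le\eta,\quad\text{with equality if }p<\tfrac12.
\end{equation}
Also, $pq>0$ if $\eta>0$.

Put $\omega=p^2+q^2$, so that $s=1-2p+\omega$. If $\alpha<1$, then $0\le\vartheta\le t<1$. If $\alpha=1$, then $\omega=\nu+2p^2>0$, so again $0\le\vartheta<1$; in this case $\vartheta=(1-2p)r^2\le r^2$.

\begin{theorem}\label{thm2}
Under Assumption~\ref{A2}, the equation $z=V(Gz+a)$ has a unique solution $z^*$, and the iterates of \texttt{PnP-FISTA} and \texttt{RED-APG} satisfy the following.
\begin{enumerate}
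\item[(i)] If $|\alpha_k|\le1$ for all $k$, then for all $k\ge1$,
\[
\|z_k-z^*\|_G\le\nu^{-1/2}\,r(1,\nu,\eta)^{k-1}\,\|z_0-z^*\|_G.
\]
\item[(ii)] If $\alpha_k\to\alpha\in[1/3,1]$, then $\limsup_k\|z_k-z^*\|^{1/k}\le\max\{r,\sqrt\vartheta\}$. This bound equals $r$ if $\alpha=1$, and it is less than $1$ whenever $r<1$.
\end{enumerate}
Conversely, let $\nu>0$, $\eta\in(0,\infty]$ and $\dim\ker(A)\ge2$, and let $G$ be nonsingular.
\begin{enumerate}
\item[(iii)] If $\alpha_k\ge0$ and $\alpha_k\to\alpha\in[1/3,1]$, then there are a linear denoiser satisfying Assumption~\ref{A2} and an initialization such that $\|z_k-z^*\|^{1/k}\to r$.
\end{enumerate}
\end{theorem}

In the setting of (iii), global linear convergence for the whole nonlinear class is therefore equivalent to $r<1$. When $\alpha_k\to1$, the worst-case rate is exactly $r$.

\begin{proof}
Since $\|M\|\le1/(1+\nu)$, the map $T$ is a contraction. Translate \eqref{reduced} so that its fixed point is the origin; then $\|u_k\|=\|z_k-z^*\|_G$. Let $\Phi$ be given by Lemma~\ref{invpot}, and put
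\begin{gather*}
g_k=w_k-(1+\nu)u_k,\qquad d_k=u_k-tu_{k-1},\qquad\tilde d_k=d_k+\frac{2(\alpha_k-\alpha)}{1+\alpha}(u_k-u_{k-1}),\\
\Phi_k=\Phi(w_k),\qquad E_k=\frac2c\Phi_k+\omega\|u_k\|^2+\|d_k\|^2.
\end{gather*}
We apply Lemma~\ref{alg} to $x=u_{k+1}$, $d=d_{k+1}$ and $g=g_{k+1}/c$. By \eqref{reduced} and \eqref{tc},
\begin{align*}
x-d&=tu_k,&d+mx+g&=w_{k+1}/c-tu_k=t\tilde d_k,\\
|x\wedge d|&=t\,|u_{k+1}\wedge u_k|,&\omega x+(1-2p)d&=s(u_{k+1}-\vartheta u_k).
\end{align*}
Take $w=w_{k+1}$ and $w'=w_k$ in \eqref{invineq}, and add the two inequalities with weights $1-\vartheta$ and $\vartheta$. If $p=\frac12$, then $\vartheta=0$ and only the first is used. Otherwise $\eta=2cpq$ by \eqref{pq}. In either case, multiplying by $2s/c$ gives
\[
2\ip g{\omega x+(1-2p)d}\ge\frac{2s}c(\Phi_{k+1}-\vartheta\Phi_k)-4(1-2p)pq\,|x\wedge d|.
\]
This area term cancels the one in Lemma~\ref{alg}. Dividing by $s$, we obtain
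\begin{equation}\label{key}
E_{k+1}\le r^2\big(\omega\|u_k\|^2+\|\tilde d_k\|^2\big)+\vartheta\,\frac2c\Phi_k\qquad(k\ge1).
\end{equation}
No assumption on $\{\alpha_k\}$ has been used so far.

For (i), take $\alpha=1$. Then $t=c=1$, $\tilde d_k=\alpha_kd_k$ and $\vartheta\le r^2$, so $E_{k+1}\le r^2E_k$. Since $w_1=u_0$, the first inequality in \eqref{invineq} gives $\Phi_1\le\ip{u_0}{u_1}-(1+\nu)\|u_1\|^2$. As $\nu\le\omega\le\nu+\frac12$,
\[
E_1\le\|u_0\|^2+(\omega-1-2\nu)\|u_1\|^2\le\|u_0\|^2.
\]
Thus $\nu\|u_k\|^2\le E_k\le r^{2(k-1)}\|u_0\|^2$.

For (ii), suppose first that $\omega>0$. Both $d_k$ and $u_k-u_{k-1}=(d_k-(1-t)u_k)/t$ have norm $O(\sqrt{E_k})$. Hence $\|\tilde d_k\|^2\le\|d_k\|^2+o(1)E_k$, and \eqref{key} gives
\[
E_{k+1}\le\big(\max\{r^2,\vartheta\}+o(1)\big)E_k.
\]
This proves the claim. If $\omega=0$, then $\eta=0$. Apply the claim with $\eta>0$ and let $\eta\to0$, using the continuity of $r$ and $\vartheta$ in $\eta$.

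For (iii), take $V=V_\zeta$ with $1/\zeta=c(1+(q+ip)^2)=1+\nu+2icpq$. Assumption~\ref{A2} holds by \eqref{pq}, and $z^*=0$. Since $pq>0$, the number $\zeta$ is not real, and Lemma~\ref{lin} applies.
\end{proof}

\begin{corollary}\label{cases}
\begin{enumerate}
\item[(a)] For $\alpha=1$ and $\eta=0$, we have $r=(1+\nu)^{-1/2}$.
\item[(b)] For $\alpha=1$ and $\nu>\frac12$, we have $r<1$ for all $\eta$. For $\alpha=1$ and $\nu\le\frac12$, we have $r<1$ if and only if
\[
\eta<\eta_*(\nu):=2p_*\sqrt{\nu+p_*^2},\qquad p_*=\tfrac12\big(1-\sqrt{1-2\nu}\big).
\]
\item[(c)] For $\eta=\infty$, we have $r<1$ if and only if $\nu>(3\alpha-1)^2/(8\alpha)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{tc} and \eqref{rate}, $\alpha r^{-2}=1+\nu-2cp(1-p)$. Set $p=0$ for (a) and $p=\frac12$ for (c). For (b), note that $2p(1-p)$ increases from $0$ to $\frac12$ on $[0,\frac12]$ and equals $\nu$ at $p_*$.
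\end{proof}

Case (a) is also sharp: for $\alpha_k\equiv1$, $V=V_{r^2}$ and $z_0\in\Pi$, we have $z_k=r^k\cos(k\arccos r)z_0$. For a linear denoiser as in \cite{SC}, it gives $r=\sqrt{\rho(VG)}$, which is the spectral radius of the limiting transition matrix used there. The same rate thus holds for nonlinear denoisers with symmetric Jacobians and the same spectral bounds.

As a further comparison, let $W$ be the proximal map of a convex function, let $A^\top A\succeq\mu_0I\succ0$, and let $\gamma<1/\|A\|^2$. For \eqref{pnp}, case (a) gives the factor $1-\gamma\mu_0$ for the squared error. The factor obtained in \cite{BCL} for the objective is $1-\gamma\mu_0(1-\gamma\|A\|^2)/3$, although that result also allows nonquadratic losses.

\subsection{Nonsymmetric kernel denoisers}
A kernel denoiser has the form $W=D^{-1}K$ with $D=\diag(K\one)$, where $K$ is symmetric, positive semidefinite, nonnegative and irreducible. It satisfies \eqref{rnp} whenever $A\one\ne0$ \cite{SC}, and it is self-adjoint for the inner product $x^\top Dy$ \cite{GAC}.

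Our proofs hold in any inner product for which $G$ is self-adjoint. They therefore apply with zero asymmetry to the scaled algorithms of \cite{GAC,SC}. They also apply to the unscaled algorithms for inpainting, where $G$ and $D$ commute, as exploited in \cite{ACK}. For deblurring and superresolution, the unscaled algorithms can fail.

\begin{theorem}\label{thm3}
Let $n=10$. Let $A$ be either the circular blur $A_{ij}=\frac1{10}\big(1+\cos\frac{\pi(i-j)}5\big)$, or the superresolution operator that returns the means over $\{1,\dots,5\}$ and $\{6,\dots,10\}$. For every $\gamma_0>0$ there is a guide signal $\psi\in\R^{10}$ such that the kernel denoiser with $K_{ij}=\exp(-(\psi_i-\psi_j)^2)$ has the following property.

For every $b$ and every nonnegative sequence $\{\alpha_k\}$, the iterates are unbounded from almost every initialization. This holds for \eqref{pnp} with any $\gamma\ge\gamma_0$, and for \eqref{red} with any $\lambda\le1/\gamma_0$ and $L>0$.
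\end{theorem}

\begin{proof}
Write $i'=11-i$. The set $\Gamma=\{1,2,4,6,8\}$ contains one index from each pair $\{i,i'\}$. For a large number $N$, put
\[
\psi_6=\psi_8=N,\quad\psi_1=N+2,\quad\psi_2=N+4,\quad\psi_4=N+6,\qquad\psi_{i'}=-\psi_i.
\]
The space of odd signals, those with $x_{i'}=-x_i$, is invariant under $W$ and $A^\top A$. We use $(x_i)_{i\in\Gamma}$ as coordinates on it.

In these coordinates $W$ has the matrix $(W_N)_{ij}=(K_{ij}-K_{ij'})/D_{ii}$. The block $K_\Gamma=(K_{ij})_{i,j\in\Gamma}$ does not depend on $N$. As $N\to\infty$,
\[
W_N\to W_\infty=\diag(d)^{-1}K_\Gamma,\qquad d=K_\Gamma\one.
\]
Here $d_6,d_8>2$ and $d_1,d_2,d_4\le1+4e^{-4}<1.1$. The matrix $W_\infty$ is entrywise positive and stochastic, with spectrum in $[0,1]$. Its eigenvalue $1$ is simple, with right eigenvector $\one$ and left eigenvector $d$. Hence $\adj(I-W_\infty)=c_0\one d^\top$. The trace of this adjugate is the product of the nonzero eigenvalues of $I-W_\infty$, so $c_0>0$.

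We claim that $A^\top A$ has the matrix $hh^\top$, for a vector $h$ with
\begin{equation}\label{signs}
\one^\top h>0>d^\top h.
\end{equation}
For superresolution, $h=\frac15(1,1,1,-1,-1)$, and $5d^\top h<3.3-4<0$. For the blur, let $e_i=\sin\frac{(2i-1)\pi}{10}$ for $1\le i\le10$. On odd signals $Ax=\frac1{10}\ip exe$, and $\|e\|^2=5$. Hence
\[
\sqrt{10}\,h=(e_i)_{i\in\Gamma}=(\sin18^\circ,\sin54^\circ,\sin54^\circ,-\sin18^\circ,-1).
\]
These entries sum to $2\sin54^\circ-1>0$, while $\sqrt{10}\,d^\top h<1.1\cdot1.93-2\cdot1.3<0$. This proves \eqref{signs}.

Let $P$ be the restriction of $VG$ to odd signals. Then
\[
I-P=I-W_N+\gamma W_Nhh^\top\quad\text{or}\quad I-P=\theta\,(I-W_N+\lambda^{-1}hh^\top)(I+\mu hh^\top)^{-1},
\]
for \eqref{pnp} and \eqref{red} respectively. Up to a positive factor, $\det(I-P)$ therefore equals
\begin{gather*}
\det(I-W_N)+\gamma\,h^\top\adj(I-W_N)W_Nh\\
\text{or}\qquad\det(I-W_N)+\lambda^{-1}h^\top\adj(I-W_N)h.
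\end{gather*}
As $N\to\infty$, the first term tends to $0$. The coefficients of $\gamma$ and $\lambda^{-1}$ both tend to $c_0(\one^\top h)(d^\top h)<0$. So one large $N$ gives $\det(I-P)<0$ for all $\gamma\ge\gamma_0$ and all $\lambda^{-1}\ge\gamma_0$. Consequently $P$ has a real eigenvalue $\zeta>1$, with a real eigenvector $x$.

By \eqref{common}, two runs whose initializations differ by $x$ differ at step $k$ by $\beta_kx$, where
\[
\beta_0=1,\qquad\beta_1=\zeta,\qquad\beta_{k+1}=\zeta\big(\beta_k+\alpha_k(\beta_k-\beta_{k-1})\big).
\]
By induction $\beta_{k+1}\ge\zeta\beta_k$, so the two runs cannot both be bounded. The iterates are affine functions of $z_0$. The initializations with bounded iterates therefore form a proper affine subspace or the empty set.
\end{proof}

This denoiser is nonlocal means with one-pixel patches and a full search window. By continuity, the conclusion persists for a sufficiently wide hat window. For a fixed kernel denoiser, \texttt{PnP-ISTA} does converge when the step size is small enough \cite{BC}. Theorem~\ref{thm3} shows that no step size works for all guides.

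\section{Numerical results}\label{sec4}
The table evaluates the formulas of Corollary~\ref{cases}; we report no imaging experiments. In the last column,
\[
\alpha_*(\nu)=\tfrac19\Big(3+4\nu+\sqrt{(3+4\nu)^2-9}\Big)
\]
is the threshold on the limiting momentum from part (c), which applies when nothing is known about the asymmetry.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\nu$&$r(1,\nu,0)$&$\eta_*(\nu)$&$\nu^{3/2}$&$\alpha_*(\nu)$\\\hline
$0.5$&$0.8165$&$0.8660$&$0.3536$&$1$\\
$0.1$&$0.9535$&$0.03385$&$0.03162$&$0.5556$\\
$0.01$&$0.9950$&$0.001006$&$0.001000$&$0.3924$\\\hline
\end{tabular}
\end{center}

The exact threshold $\eta_*(\nu)$ approaches $\nu^{3/2}$, in agreement with \eqref{cond1}. On an ill-conditioned problem, a worst-case guarantee thus requires either a nearly symmetric Jacobian or a cap on the momentum.

\section{Conclusion}
Global linear convergence of \texttt{PnP-FISTA} and \texttt{RED-APG} requires neither a linear denoiser nor an objective function. The admissible asymmetry scales as the $3/2$ power of the spectral gap. Under Assumption~\ref{A2}, and with $\alpha_k\to1$, no nonlinear denoiser has a worse rate than a scaled planar rotation.

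The analysis is limited to quadratic losses and uses global bounds on the Jacobians, which a network will generally satisfy only by design. The exact threshold under Assumption~\ref{A1} at a fixed gap $\delta$ is not determined here.

\end{document}
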